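# A short proof of asymptotic normality for profile likelihood estimation in a semiparametric spatio-temporal model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Profile likelihood jointly estimates the regression coefficients and the covariance parameters of a partially linear model with Gaussian spatio-temporal errors. The main theorem of Liu, Chu, Zhu and Wang (2021) states that a local maximizer is root-$N$ consistent and asymptotically normal. We give a short, self-contained proof, in which one mean and variance calculation removes the kernel smoother from the likelihood. We use a subset of their regularity conditions, and we require a bounded number of rescaled sampling points per unit cube. This requirement supplies a bound on the covariance matrix that the original proof also uses. A counterexample shows that the theorem is false if the requirement is simply omitted.

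*AMS 2010 subject classifications:* primary 62H11; secondary 62M30

*Keywords:* Local asymptotic normality, Partially linear model, Random fields, Spatio-temporal statistics

## 1. Introduction

In this paper, we simplify the large-sample theory of profile likelihood estimation for Gaussian processes observed at irregular locations and times. The mean is a linear regression plus an unknown smooth function of time, and the covariance belongs to a parametric family. Liu et al. [8] proposed to remove the temporal function by local linear smoothing and to maximize the Gaussian likelihood of the residuals. Our subject is their Theorem 1, on the consistency and asymptotic normality of this estimator.

Each half of the problem has its own literature. For partially linear models with uncorrelated errors, Speckman [13] split the covariates into smooth and rough parts and analyzed the estimator through moments involving the smoother matrix [see also 7]. For Gaussian processes with a parametric mean, maximum likelihood is well understood under increasing-domain asymptotics [see, e.g., 1,2,9]. The proof in [8], the only one we know for the combined problem, draws on both. It expands kernel moments uniformly, bounds the smoothed errors by a covering argument and an exponential inequality, and estimates the score and Hessian term by term. It then imports the parametric limit theory from Mardia and Marshall [9] and Chu et al. [5].

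Here, we work with matrices whose absolute row sums are bounded. For any such matrix, smoothing changes the quadratic forms in the likelihood by only $o_p(N^{1/2})$, and a single calculation shows this for the response and the covariates together. What remains is the expansion of a log-determinant. Kernel moment expansions, uniform rates for the smoothed errors, exponential inequalities, convergence of the Hessian and outside results on maximum likelihood are not needed.

Our hypotheses differ from the printed ones in one respect. The proof in [8] uses boundedness of the covariance matrix in norm, which does not follow from the sampling conditions stated there. Indeed, the theorem fails under a literal reading of those conditions. We therefore make explicit a bound on the local density of the design. With that correction we prove the full conclusion, including joint normality, for the same bandwidths and with the same smoothness and covariance decay.

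Several ingredients are known, although we prove all that we use. The row-sum bound for the inverse covariance matrix is a form of Wiener's lemma [4,12]. We obtain it by the localization method of Sjöstrand [12] and Shin and Sun [11], shortened with the IMS identity from Schrödinger operator theory [6]. Bachoc et al. [3] give a related bound for polynomially decaying covariances. Diagonalizing the score [see, e.g., 2], obtaining uniformity from a Lipschitz bound [10], and maximizing a locally quadratic likelihood [see, e.g., 14] are standard devices.

Section 2 recalls the model and the estimator. Section 3 states the theorem and the counterexample. The regularity conditions and all proofs are in Appendix A.

## 2. Model and estimation

### 2.1. Spatio-temporal semiparametric model

At stage $n$, there are $N=N_n$ observations at distinct nonrandom points $(s_i,t_i)\in[0,1]^d\times[0,1]$. They satisfy

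$$y=X\beta_0+\boldsymbol f+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Gamma(\theta_0)). \tag{1}$$

Here $X$ is a nonrandom $N\times p$ matrix, $\boldsymbol f=(f(t_1),\ldots,f(t_N))^\top$ for an unknown function $f$, and $\Gamma(\theta)$ has entries $\gamma_n((s_i,t_i),(s_j,t_j);\theta)$ with $\theta\in\mathbb R^q$. We write $\eta=(\beta^\top,\theta^\top)^\top$, with true value $\eta_0$. The first and second partial derivatives of $\Gamma(\theta)$ are $\Gamma_k(\theta)$ and $\Gamma_{kl}(\theta)$. An omitted argument means $\theta=\theta_0$.

### 2.2. Profile likelihood estimation

Let $K$ be a kernel, let $h$ be a bandwidth, and put $u_{ij}=(t_j-t_i)/h$. The local linear smoother $S$ has entries

$$S_{ij}=\frac{K(u_{ij})}{Nh}\,(1,0)\,\Sigma_i^{-1}\binom{1}{u_{ij}},\qquad \Sigma_i=\frac1{Nh}\sum_{j=1}^N K(u_{ij})\binom{1}{u_{ij}}(1,u_{ij}). \tag{2}$$

Up to an additive constant, the profile log-likelihood of [8] is

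$$\ell(\eta)=-\tfrac12\log\det\Gamma(\theta)-\tfrac12(y-X\beta)^\top(I-S)^\top\Gamma(\theta)^{-1}(I-S)(y-X\beta). \tag{3}$$

## 3. Asymptotic properties

### 3.1. Asymptotic framework

In the framework of [5,8], spatial and temporal distances are multiplied by increasing sequences $A_n$ and $B_n$. Let $\delta_{j,n}$ be the distance from $s_j$ to the nearest different sampling location, and let $\zeta_{j,n}$ be the distance from $t_j$ to the nearest different sampling time. Denote their maxima over $j$ by $\delta_n$ and $\zeta_n$. The sampling conditions of [8] are, for positive constants $c_1,c_2,c_3$,

(A.1) $\delta_n\le c_1\min_j\delta_{j,n}$;

(A.2) $\zeta_n\le c_2\min_j\zeta_{j,n}$;

(A.3) $(A_n\delta_n)^d\,(B_n\zeta_n)\ge c_3$.

In their place we use the following condition.

(A.4) There is a constant $c_4$ such that every cube $z+[0,1)^{d+1}$, $z\in\mathbb Z^{d+1}$, contains at most $c_4$ of the points $(A_ns_i,B_nt_i)$.

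Under (A.1) and (A.2), this holds whenever each of the two factors in (A.3) is bounded away from zero, since the rescaled points are then uniformly separated.

Let $\|\cdot\|_\infty$ denote the largest absolute row sum. The only purpose of (A.4) is to give

$$\|\Gamma\|_\infty+\|\Gamma^{-1}\|_\infty+\sup_{\theta\in\Theta}\max_{k,l}\{\|\Gamma_k(\theta)\|_\infty+\|\Gamma_{kl}(\theta)\|_\infty\}=O(1), \tag{4}$$

where $\Theta$ is a fixed open ball centered at $\theta_0$.

### 3.2. Asymptotic properties

Conditions (C.1)–(C.13) are those of [8] and are listed in Appendix A. They define the positive definite matrices $\Pi$ and $\mathcal I_0$.

**Theorem 1.** *Assume (C.1)–(C.5), (C.7), (C.8), (C.11)–(C.13), and either (A.4) or (4). Then there are estimators $\widehat\eta$ that are local maximizers of $\ell$ with probability tending to one and satisfy*

$$N^{1/2}(\widehat\eta-\eta_0)\xrightarrow{D}\mathcal N\left(0,\begin{pmatrix}\Pi^{-1}&0\\0&\mathcal I_0^{-1}\end{pmatrix}\right).$$

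*In particular, $\|\widehat\eta-\eta_0\|=O_p(N^{-1/2})$.*

The two marginal limits are those stated in [8, Theorem 1]. Conditions (C.6), (C.9), (C.10) and local stationarity are not required.

Bounds of the type (4) also underlie the original argument. The proof of Lemma 5 in [8] needs a bounded spectral norm of $\Gamma$, and $\|\Gamma\|_\infty=O(1)$ is later quoted from [5]. The bound $\|\Gamma^{-1}\|_\infty=O(1)$ appears in [8] as an extra hypothesis in a remark; under (A.4) we derive it. The next result shows that the product condition (A.3) cannot take the place of (A.4).

**Proposition 1.** *There is a locally stationary model (1) satisfying (A.1)–(A.3) and (C.1)–(C.13) such that, for every fixed $L$, the probability that $\ell$ has a local maximizer with $\|\theta-\theta_0\|\le LN^{-1/2}$ tends to zero.*

Proposition 1 plays no part in the proof of Theorem 1.

## Appendix A. Technical details

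We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_1$ for the $\ell^1$ norm of a vector, and $\|\cdot\|_{\max}$ for the largest absolute entry. Recall that $\|HD\|_{\max}\le\|H\|_\infty\|D\|_{\max}$, and that $\|H\|\le\|H\|_\infty$ for symmetric $H$. For $\xi\sim\mathcal N(\mu,V)$ and symmetric $D$,

$$\operatorname{Var}(\xi^\top D\xi)=2\operatorname{tr}\{(DV)^2\}+4\mu^\top DVD\mu\le4\|V\|\,\mathrm E(\xi^\top D^2\xi). \tag{5}$$

Positive constants $c,C$ do not depend on $n$ and may change from line to line. Throughout, $n$ is sufficiently large.

The conditions used for Theorem 1, numbered as in [8], are as follows.

(C.1) The empirical distribution function of $t_1,\ldots,t_N$ is uniformly within $O(\zeta_n)$ of a distribution function on $[0,1]$ whose density is twice continuously differentiable and bounded away from zero and infinity.

(C.2) $X=G+\Phi$, where $G_{ij}=g_j(t_i)$, each $g_j$ has a bounded second derivative, and $N^{-1}\Phi^\top\Gamma^{-1}\Phi$ tends to a positive definite matrix $\Pi$. For every choice of permutations $(i_1,\ldots,i_N)$ and every $j$, $\max_k|\sum_{m\le k}\Phi_{i_mj}|=O(N^{1/2}\log N)$.

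(C.3) $f$ has a bounded second derivative.

(C.4) The kernel $K\not\equiv0$ is even, nonnegative and compactly supported, with a bounded derivative.

(C.5) $h\to0$, $Nh^4\to\infty$, $Nh^8\to0$ and $\zeta_n/h\to0$.

(C.7) $\|\Gamma^{-1}\|\le C^*$ for a constant $C^*$.

(C.8) The matrix with entries $(2N)^{-1}\operatorname{tr}(\Gamma^{-1}\Gamma_k\Gamma^{-1}\Gamma_l)$ has a nonsingular limit $\mathcal I_0$.

(C.11) $|\gamma_n((s,t),(s',t'))|\le\gamma_0(A_n\|s-s'\|)\,\gamma_1(B_n|t-t'|)$, where $\gamma_0,\gamma_1$ are positive and nonincreasing, and $u^{d-1}\gamma_0(u)$ and $\gamma_1(u)$ are integrable on $[0,\infty)$.

(C.12) $\gamma_n$ is bounded and twice continuously differentiable in $\theta\in\Theta$.

(C.13) On $\Theta$, the first and second $\theta$-derivatives of $\gamma_n$ obey a bound as in (C.11), with functions $\gamma_2,\gamma_3$ in place of $\gamma_0,\gamma_1$.

The remaining assumptions of [8] matter only for Proposition 1. Local stationarity means that, uniformly,

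$$\gamma_n((s,t),(s',t'))=\tilde g_n(s'-s,t'-t,s,t)+O(\|s'-s\|+|t'-t|+\rho_n)$$

with $\rho_n\to0$, and $\tilde g_n(s'-s,t'-t,s,t)-g(A_n(s'-s),B_n(t'-t),s,t)\to0$, for some functions $\tilde g_n$ and $g$.

(C.6) $\operatorname{tr}(\Gamma_k^2)\ge cN^{1/2+\iota}$ for some $\iota>0$ and all $k$.

(C.9) For each $t\in(0,1)$, $N^{-1}h\,k_t^\top\Gamma k_t$ converges, where the $i$th row of $k_t$ is $h^{-1}K(u)(1,u)$ at $u=(t_i-t)/h$.

(C.10) $g(0,0,s,t)$ is Lipschitz in $(s,t)$.

**Remarks.** The matrix $\mathcal I_0$ is positive definite, being a nonsingular limit of Gram matrices. Applying (C.2) to the permutation that lists the positive entries of a column first gives

$$\|\Phi a\|_1=O(N^{1/2}\log N)\quad\text{for each fixed }a\in\mathbb R^p. \tag{6}$$

Condition (A.4) holds exactly when the envelope in (C.11) has bounded row sums over the design. It is necessary because each point in the same cube contributes at least $\gamma_0(\sqrt d)\gamma_1(1)$. Sufficiency is the first step of the next proof.

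**Lemma 1.** *Conditions (A.4), (C.7) and (C.11)–(C.13) imply (4).*

**Proof.** Let $\kappa_i\in\mathbb Z^{d+1}$ be the coordinatewise integer part of $(A_ns_i,B_nt_i)$. For $z=(z',z'')\in\mathbb Z^d\times\mathbb Z$, set

$$\omega(z)=\sum_{l\in\{0,2\}}\gamma_l\big((\|z'\|-\sqrt d)_+\big)\,\gamma_{l+1}\big((|z''|-1)_+\big).$$

This function is even, and it is summable by the integral test. The $(i,j)$ entries of $\Gamma$, $\Gamma_k(\theta)$ and $\Gamma_{kl}(\theta)$ are at most $\omega(\kappa_i-\kappa_j)$ in absolute value. Their absolute row sums are therefore at most $c_4\sum_z\omega(z)$.

It remains to bound $\Gamma^{-1}$. By dominated convergence, we can fix $\lambda>0$ so small that $\omega_\lambda(z)=\omega(z)(1-e^{-\lambda\|z\|})^2$ satisfies $c_4\sum_z\omega_\lambda(z)\le1/(2C^*)$. Given $x\in\mathbb R^N$, choose $a\in\mathbb Z^{d+1}$ to maximize

$$m(a)^2=\sum_ie^{-2\lambda\|\kappa_i-a\|}x_i^2,$$

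which tends to zero as $\|a\|\to\infty$. Put $m=m(a)$ and $\psi_i=e^{-\lambda\|\kappa_i-a\|}$. Then $\|x\|_\infty\le m$, and $\|\psi\|\le C$ by (A.4). By (C.7) and the symmetry of $\Gamma$,

$$\frac{m^2}{C^*}\le\sum_{i,j}\Gamma_{ij}\psi_i\psi_jx_ix_j=\sum_i\psi_i^2x_i(\Gamma x)_i-\frac12\sum_{i,j}\Gamma_{ij}(\psi_i-\psi_j)^2x_ix_j.$$

The first term on the right is at most $m\|\psi\|\,\|\Gamma x\|_\infty$. Since $(\psi_i-\psi_j)^2\le(1-e^{-\lambda\|\kappa_i-\kappa_j\|})^2(\psi_i^2+\psi_j^2)$, the second has absolute value at most

$$\sum_z\omega_\lambda(z)\sum_{\kappa_i-\kappa_j=z}\psi_i^2\,\frac{x_i^2+x_j^2}{2}\le c_4\sum_z\omega_\lambda(z)\frac{m(a)^2+m(a-z)^2}{2}\le\frac{m^2}{2C^*}.$$

Here, for fixed $z$, each $i$ is paired with at most $c_4$ indices $j$ and conversely, and $\psi_i=e^{-\lambda\|\kappa_j-(a-z)\|}$. It follows that $\|x\|_\infty\le m\le C\|\Gamma x\|_\infty$ for every $x$, that is, $\|\Gamma^{-1}\|_\infty\le C$. □

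**Lemma 2.** *Under (C.1), (C.4) and (C.5),*

$$\|S\|_{\max}=O\{(Nh)^{-1}\},\qquad\|S\|_\infty+\|S^\top\|_\infty=O(1),\qquad\|(I-S)\boldsymbol f\|_\infty=O(h^2),$$

*where $f$ is any fixed function with a bounded second derivative.*

**Proof.** Fix $\alpha>0$. By (C.1) and $\zeta_n=o(h)$, every subinterval of $[0,1]$ of length $\alpha h$ contains between $cNh$ and $CNh$ of the $t_j$. In particular, $\|\Sigma_i\|\le C$.

Choose disjoint compact intervals $U_1,U_2\subset(0,\infty)$ of positive length on which $K\ge c$. For each $i$, either both sets $t_i+hU_l$ or both sets $t_i-hU_l$ lie in $[0,1]$. As $K$ is even, it is enough to treat the first case. The coefficients of a linear function are bounded linear combinations of its values at any $u_1\in U_1$ and $u_2\in U_2$. Hence, if $\alpha_0^2+\alpha_1^2=1$, then $|\alpha_0+\alpha_1u|\ge c$ throughout at least one of $U_1,U_2$. That interval contains at least $cNh$ of the $u_{ij}$, so the eigenvalues of $\Sigma_i$ lie in $[c,C]$.

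Now (2) gives $|S_{ij}|\le C(Nh)^{-1}1\{|t_i-t_j|\le Ch\}$, which proves the first two bounds. It also gives $\sum_jS_{ij}=1$ and $\sum_jS_{ij}(t_j-t_i)=0$, so the third follows from Taylor's formula at $t_i$. □

Let $r=(I-S)(y-X\beta_0)$ and $Z=(I-S)X$, so that the residual in (3) is $r-Z(\beta-\beta_0)$. The next lemma replaces the $N\times(p+1)$ matrix $(r,Z)$ by $(\varepsilon,\Phi)$.

**Lemma 3.** *Assume (C.1)–(C.5) and $\|\Gamma\|_\infty=O(1)$. For nonrandom symmetric matrices $H$ with $\|H\|_\infty=O(1)$,*

$$(r,Z)^\top H(r,Z)=(\varepsilon,\Phi)^\top H(\varepsilon,\Phi)+o_p(N^{1/2}).$$

**Proof.** By polarization, it suffices to compare the two quadratic forms at a fixed $(a_0,a)\in\mathbb R\times\mathbb R^p$. Put $\xi=a_0\varepsilon+\Phi a$ and $b=(I-S)(a_0\boldsymbol f+Ga)$. Then $a_0r+Za=(I-S)\xi+b$, and the difference of the two forms is

$$\xi^\top D\xi+2\nu^\top\xi+b^\top Hb,\qquad D=S^\top HS-HS-S^\top H,\quad\nu=(I-S)^\top Hb. \tag{7}$$

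By Lemma 2, $\|b\|_\infty$ and $\|\nu\|_\infty$ are $O(h^2)$, $\|D\|_\infty=O(1)$, and $\|D\|_{\max}$ and $\|D^2\|_{\max}$ are $O\{(Nh)^{-1}\}$. By (6), every nonrandom matrix $M$ satisfies

$$|\mathrm E(\xi^\top M\xi)|\le\big(a_0^2N\|\Gamma\|_\infty+\|\Phi a\|_1^2\big)\|M\|_{\max}\le CN(\log N)^2\|M\|_{\max}.$$

Take $M=D$, $D^2$ and $\nu\nu^\top$ in turn. In view of (5), the mean and variance of $\xi^\top D\xi$ are $O\{h^{-1}(\log N)^2\}$, and $\mathrm E(\nu^\top\xi)^2=O\{Nh^4(\log N)^2\}$. Thus (7) is

$$O_p\{h^{-1}(\log N)^2+N^{1/2}h^2\log N+Nh^4\}.$$

This is $o_p(N^{1/2})$, because $h^{-1}=o(N^{1/4})$ and $h=o(N^{-1/8})$. □

**Proof of Theorem 1.** By Lemma 1 we may assume (4). Then $\|\Gamma(\theta)-\Gamma\|_\infty\le C\|\theta-\theta_0\|$. After shrinking $\Theta$, a Neumann series bounds $\|\Gamma(\theta)^{-1}\|_\infty$ uniformly on $\Theta$. The first two derivatives of $\Gamma(\theta)^{-1}$ are sums of products of $\Gamma(\theta)^{-1}$, $\Gamma_k(\theta)$ and $\Gamma_{kl}(\theta)$, so they are bounded in the same norm. Also, $\|\Phi\|^2\le\|\Gamma\|\,\|\Phi^\top\Gamma^{-1}\Phi\|=O(N)$.

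For $w=(u^\top,v^\top)^\top\in\mathbb R^{p+q}$, put

$$\Lambda(w)=\ell(\eta_0+N^{-1/2}w)-\ell(\eta_0),\qquad H_v=\sum_kv_k\Gamma^{-1}\Gamma_k\Gamma^{-1},\qquad J=\operatorname{diag}(\Pi,\mathcal I_0).$$

Define a random vector $W$ and a remainder $R$ by

$$w^\top W=N^{-1/2}\left[u^\top\Phi^\top\Gamma^{-1}\varepsilon+\tfrac12\{\varepsilon^\top H_v\varepsilon-\operatorname{tr}(H_v\Gamma)\}\right],\qquad\Lambda(w)=w^\top W-\tfrac12w^\top Jw+R(w).$$

*Step 1: $R(w)=o_p(1)$ for fixed $w$.* Write $\Gamma(\theta_0+N^{-1/2}v)^{-1}=\Gamma^{-1}-N^{-1/2}H$. Taylor's formula gives $\|H-H_v\|_\infty=O(N^{-1/2})$. From (3),

$$\Lambda(w)=\tfrac12\log\det(I-N^{-1/2}H\Gamma)+\tfrac12N^{-1/2}r^\top Hr+N^{-1/2}u^\top Z^\top(\Gamma^{-1}-N^{-1/2}H)\big(r-\tfrac12N^{-1/2}Zu\big).$$

By Lemma 3, replacing $(r,Z)$ by $(\varepsilon,\Phi)$ changes this by $o_p(1)$. Since $\Phi^\top H\varepsilon=O_p(N^{1/2})$ and $\Phi^\top H\Phi=O(N)$, the last term then equals

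$$N^{-1/2}u^\top\Phi^\top\Gamma^{-1}\varepsilon-\tfrac12u^\top\Pi u+o_p(1).$$

The eigenvalues of $H\Gamma$ are real and bounded. Expanding the logarithm shows that the first two terms then equal

$$\tfrac12N^{-1/2}\{\varepsilon^\top H\varepsilon-\operatorname{tr}(H\Gamma)\}-(4N)^{-1}\operatorname{tr}\{(H\Gamma)^2\}+O(N^{-1/2}).$$

Replacing $H$ by $H_v$ changes the first of these by a centered variable with variance $O(N^{-1})$, by (5), and the second by $O(N^{-1/2})$. Finally, $(4N)^{-1}\operatorname{tr}\{(H_v\Gamma)^2\}\to\frac12v^\top\mathcal I_0v$ by (C.8).

*Step 2: $W\xrightarrow{D}\mathcal N(0,J)$.* Diagonalizing $\frac12N^{-1/2}\Gamma^{1/2}H_v\Gamma^{1/2}$ gives $w^\top W=\sum_i\{\alpha_ie_i+\lambda_i(e_i^2-1)\}$ with independent standard normal $e_i$. The coefficients satisfy $\sum\alpha_i^2\to u^\top\Pi u$, $2\sum\lambda_i^2\to v^\top\mathcal I_0v$ and $\max|\lambda_i|=O(N^{-1/2})$. Hence, for every $w$,

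$$\log\mathrm E\exp(w^\top W)=\sum_i\left\{\frac{\alpha_i^2}{2(1-2\lambda_i)}-\lambda_i-\frac12\log(1-2\lambda_i)\right\}\to\frac12w^\top Jw.$$

Convergence of moment generating functions proves the claim.

*Step 3: $R=o_p(1)$ uniformly on bounded sets.* On a fixed ball about $\eta_0$, the bounds on $\Gamma(\theta)^{-1}$, $\Gamma(\theta)$ and their derivatives give $\|\ell''\|\le C(N+\|r\|^2+\|Z\|^2)$. This is $O_p(N)$ by Lemma 3 with $H=I$. Thus $R''=O_p(1)$ uniformly on any fixed ball. Since $R(0)=0$ and $R=o_p(1)$ at each coordinate vector, Taylor's formula gives $R'(0)=O_p(1)$. So $R$ has an $O_p(1)$ Lipschitz constant on the ball. Applying Step 1 on a finite net and letting the mesh tend to zero proves the claim.

*Step 4: the maximizer.* Let $w^*=J^{-1}W=O_p(1)$. With probability tending to one, $\Lambda$ is defined and continuous on the closed unit ball about $w^*$. Let $\widehat w$ be its lexicographically first maximizer on that ball, and put $\widehat w=0$ on the exceptional event. The inequality $\Lambda(\widehat w)\ge\Lambda(w^*)$ reads

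$$\tfrac12(\widehat w-w^*)^\top J(\widehat w-w^*)\le R(\widehat w)-R(w^*),$$

and the right side is $o_p(1)$ by Step 3. Therefore $\widehat w=J^{-1}W+o_p(1)$. In particular, $\widehat w$ is interior to the ball with probability tending to one, and $\widehat\eta=\eta_0+N^{-1/2}\widehat w$ is then a local maximizer of $\ell$. Step 2 gives $\widehat w\xrightarrow{D}\mathcal N(0,J^{-1})$. □

**Proof of Proposition 1.** Let $d=p=q=1$, and sample all points $(i/n^5,j/n^2)$ with $1\le i\le n^5$ and $1\le j\le n^2$. Then $N=n^7$. Take

$$h=n^{-1},\quad A_n=n^{1/8},\quad B_n=n^7,\quad\rho_n=n^{-1/4},\quad K(u)=\tfrac{15}{16}(1-u^2)_+^2.$$

For $\theta\in\Theta=(1/2,3/2)$, with $\theta_0=1$, let

$$\gamma_n((s,t),(s',t');\theta)=\theta\left[1\{(s,t)=(s',t')\}+\rho_n1\{t=t'=n^{-2}\}\right].$$

Thus $\Gamma(\theta)=\theta(I+\rho_n\chi\chi^\top)$, where $\chi$ is the indicator vector of the $n^5$ observations at the first time. Let $f=0$ and $G=0$. Let $X=\Phi$ equal $N^{1/2}$ at one observation with $t_i=1$ and vanish elsewhere.

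Conditions (A.1)–(A.3), (C.1)–(C.8) and (C.12) follow by substitution, with $\Pi=1$ and $\mathcal I_0=1/2$. Local stationarity and (C.10) hold with $\tilde g_n=g$ equal to $\theta$ at zero lag and to zero otherwise. Since $\rho_n=A_n^{-2}$, (C.11) and (C.13) hold with spatial envelope $8(1+u)^{-2}$ and temporal envelope $e^{-u}$. For fixed $t\in(0,1)$, eventually $\chi^\top k_t=0$, so the matrix in (C.9) is a convergent Riemann sum.

Let $P$ be the orthogonal projection onto $\{\chi,Z\}^\perp$. The matrix $\Gamma^{-1}-P$ is positive semidefinite. At any local maximizer, the equation $\partial\ell/\partial\theta=0$ therefore gives

$$N\widehat\theta=\big\|\Gamma^{-1/2}\{r-Z(\widehat\beta-\beta_0)\}\big\|^2\ge\|Pr\|^2.$$

Write $\varepsilon=e+\rho_n^{1/2}e_0\chi$, with $e\sim\mathcal N(0,I)$ and $e_0\sim\mathcal N(0,1)$ independent. Then $Pr=P(I-S)e-\rho_n^{1/2}e_0PS\chi$. Lemma 3 with $\Gamma=H=I$ gives $\|(I-S)e\|^2=N+O_p(N^{1/2})$. Applying $P$ subtracts only $O_p(1)$, because $I-P$ has rank at most two and $\|S\|^2\le\|S\|_\infty\|S^\top\|_\infty=O(1)$. The cross term in $\|Pr\|^2$ is $O_p(\|S\chi\|)=O_p(N^{1/2})$. Consequently,

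$$\|Pr\|^2=N+\rho_ne_0^2\|PS\chi\|^2+O_p(N^{1/2}).$$

Since $K(0)>0$ and the eigenvalues of $\Sigma_i$ lie in $[c,C]$, (2) gives $S_{ij}\ge c/(Nh)$ whenever $|u_{ij}|\le\alpha$, for a small fixed $\alpha>0$. At least $cn^6$ indices satisfy $0<t_i-n^{-2}\le\alpha h$. At each of them $\chi_i=Z_i=0$, so $(PS\chi)_i=(S\chi)_i\ge c/n$. Hence $\|PS\chi\|^2\ge cn^4$, and every local maximizer satisfies

$$N^{1/2}(\widehat\theta-1)\ge N^{-1/2}(\|Pr\|^2-N)\ge cn^{1/4}e_0^2+O_p(1).$$

The right side does not depend on the maximizer and tends to infinity in probability. □
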